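# Limits of Measurable Stop-Time Semantics for Stochastic Differential Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts, Kopylov and Nogin make the semantics of Stochastic Differential Dynamic Logic measurable by letting continuous programs stop only at a countable set of times. We determine how far this set can be enlarged, assuming that atomic formulas and programs have Borel semantics and that the probability space is standard and complete. Our main result is a dichotomy in ZFC. If a set of stop times keeps all formulas measurable, then either each formula in each state agrees almost surely with its semantics over a countable subset, or the logic defines every projective set. Hence some set improves on the countable ones if and only if all projective sets are Lebesgue measurable, a statement equiconsistent with an inaccessible cardinal. The least size of a set that breaks measurability is the additivity of Lebesgue measure. In Laver's model over $L$, one explicit formula with two clocks is measurable in all states exactly when the set of stop times is countable.

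**Keywords:** Stochastic reasoning · Dynamic logic · Hybrid systems · Measurability · Projective sets

## 1 Introduction

A safety guarantee for a system operating under uncertainty is usually a bound on the probability of a bad event. A logic for such guarantees must therefore ensure that its formulas describe measurable events. This is delicate in continuous time, where a modality quantifies over uncountably many durations.

Stochastic Differential Dynamic Logic (sDL) was introduced by Platzer [11]. Roberts, Kopylov and Nogin [14] found a gap in its measurability proof: a supremum over all times need not equal the supremum over rational times. In their own semantics, an interpretation supplies a countable set $T$ of stop times, and every formula is then measurable [14, Theorem 2].

This restriction changes probabilities. If $x$ is uniform on $[0,1]$, a clock can always be stopped at time $x$, yet over any countable $T$ it can be stopped there with probability zero. Allowing every real time brings in projective sets, whose measurability ZFC cannot prove. Between these extremes lie many sets, including ones built by transfinite recursion, and one might hope that some of them recover part of the lost probability while preserving measurability.

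In this work we show that there is no such compromise. Throughout, atomic formulas and programs have Borel semantics, the probability space is standard and complete, and one set $T$ serves all states and sample points, as in [14]. Call $T$ *tame* if it makes all formulas measurable. Call it *essentially countable* if each formula, in each state, agrees almost surely with its semantics over arbitrarily large countable subsets of $T$. We prove the following.

- A tame set that is not essentially countable exists if and only if $[0,\infty)$ is tame, if and only if all projective sets are Lebesgue measurable. No definability is assumed of the set.
- Every set of size less than $\mathrm{add}(\mathcal N)$, the additivity of Lebesgue measure, is tame. Some set of size $\mathrm{add}(\mathcal N)$ is not.
- In Laver's model over $L$, only countable sets are tame, and a single formula witnesses this.

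The last item shows that the countability hypothesis of [14] is optimal in a strong sense: ZFC, if consistent, cannot prove that any uncountable set works.

The closest earlier work is in set theory. Bartoszyński [1] and Raisonnier and Stern [13] related unions of null sets to slaloms, and Lemma 2 below is their argument. Sets whose Borel images are all captured by slaloms were studied by Pawlikowski and Recław [10] and by Bartoszyński and Judah [3]. Our *narrow* sets strengthen that notion. The classical deduction of a slalom from a measurability hypothesis [12, 13] concerns the reals of $L[a]$ and uses their definable well-ordering. An arbitrary set of stop times has no such ordering.

Our main new step, Lemma 3, works without one. If a family is not captured by a slalom and one associated set is measurable, then a Borel function maps the family onto the Cantor space. Bartoszyński and Shelah [5] obtain large continuous images by forcing, whereas our function comes from a random marking of the binary tree. Its use of a random object to hide information is similar in spirit to the cupping theorem of Day and Miller [6]. Combined with Raisonnier's filter, the lemma also shows that if all projective sets are measurable, then every uncountable projective set has cardinality continuum.

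Section 2 collects the set theory we use. Section 3 defines the semantics and states the main theorems. Section 4 translates formulas into quantifiers over stop times, and Section 5 proves the dichotomy. Section 6 constructs the single formula, Section 7 treats projective sets of stop times, and Section 8 concludes. The longer proofs are in Appendix A.

## 2 Background

### 2.1 Projective Sets and Measure

We work in ZFC, write $\mathfrak c=2^{\aleph_0}$, and follow [8] for descriptive set theory. Pointclasses are boldface. Measurability always refers to the completion of a Borel probability measure. A set is *universally measurable* if it is measurable for every such measure.

Every Borel probability measure on a standard Borel space is the image of Lebesgue measure on $[0,1]$ under a Borel map. We use this together with the following fact.

> (PF) If $\pi$ is a measure-preserving Borel map of standard Borel probability spaces and $\pi^{-1}(A)$ is measurable, then $A$ is measurable.

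Indeed, choose Borel subsets of $\pi^{-1}(A)$ and of its complement whose measures sum to $1$. Their images are analytic subsets of $A$ and of its complement with the same property.

The statement that all projective sets are Lebesgue measurable is consistent relative to an inaccessible cardinal [16]. It implies that $\aleph_1$ is inaccessible in $L$ [15].

### 2.2 Slaloms and Small Sets

A *slalom* is a sequence of sets $S(k)\subseteq\mathbb N$ with $|S(k)|\le 8^k$. A family $F\subseteq\mathbb N^{\mathbb N}$ is *captured* if there is a slalom $S$ such that each $g\in F$ satisfies $g(k)\in S(k)$ for all but finitely many $k$.

The cardinal $\mathrm{add}(\mathcal N)$ is the least number of Lebesgue null sets with non-null union. It is the same for every atomless Borel probability measure on a Polish space. It lies between $\aleph_1$ and $\mathfrak c$, and equals $\mathfrak c$ under Martin's Axiom [4].

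A set of reals has *strong measure zero* if, for all positive $\varepsilon_1,\varepsilon_2,\dots$, it can be covered by intervals of these lengths. *Laver's model over $L$* is the extension of $L$ by the forcing of [9]. In it $\aleph_1=\aleph_1^L$, $\mathfrak c=\aleph_2$, and all strong measure zero sets are countable.

## 3 Syntax and Denotational Semantics

### 3.1 Syntax

We use the language of [14]. Programs are built from assignments, random assignments, stochastic differential equations, program symbols, **skip** and **fail**, using conditionals, choice, composition and iteration. Formulas are built from comparisons and predicate symbols using $\lnot$, $\wedge$, $\mathrm{sure}$ and $\langle\alpha\rangle$. As usual, $[\alpha]\phi$ means $\lnot\langle\alpha\rangle\lnot\phi$.

The only differential equation in our constructions is a clock:
$$\mathrm{clock}(c)\;:\equiv\; c:=0;\ \ dc=1\,dt+0\,dW\ \&\ 0\ge0 .$$

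### 3.2 Arbitrary Sets of Stop Times

The truth values are $\ominus<\oslash<\oplus$ (false, indeterminate, true). Negation reverses them and conjunction is the minimum. The formula $\mathrm{sure}(\phi)$ is true if $\phi$ is true, and false otherwise.

The standard Borel space $\mathrm{Val}$ of valuations has two special points: $\triangledown$ for a crash and $\triangle$ for leaving an evolution domain. All formulas have value $\oslash$ at these points. The sample space $\Omega$ is standard Borel and carries a uniform random variable. Its $\sigma$-algebra $\mathcal F$ is the completion of the Borel sets. A *state* is a random variable $z:\Omega\to\mathrm{Val}$.

**Borel Convention.** An Itô integral is determined only up to a null set at each time, so a version must be fixed before uncountably many times can be considered. We consider those pairs of an interpretation $I$ and a formula $\phi$ for which:

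1. the value of each atomic formula in $\phi$ is a Borel function of $(v,\omega)\in\mathrm{Val}\times\Omega$;
2. the outcome of each atomic program in $\phi$ is a Borel function of $(v,\omega)$, its discrete choices and its duration.

A valuation may carry a counter for the randomness already used. The convention covers clocks, and assignments and comparisons over Borel function symbols. It also covers equations with globally Lipschitz coefficients and semialgebraic domains, if we take the solution continuous in time and initial value. All statements about formulas and interpretations below are made under this convention.

**Runs.** A *set of stop times* is any nonempty $T\subseteq[0,\infty)$. We treat it as a parameter separate from $I$. Put
$$Y_T=\mathbb N\times T^{<\mathbb N},\qquad Y=Y_{[0,\infty)} .$$
An element $w=(k,t_1,\dots,t_m)$ of $Y$ describes a run. The number $k$ codes its finitely many discrete choices, and $t_1,t_2,\dots$ are its successive durations.

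Let $r_\alpha(v,\omega,w)$ be the outcome of this run of $\alpha$ from $v$, or $\triangle$ if $w$ supplies too few choices or durations. The map $r_\alpha$ is Borel, since it arises from the atomic maps by composition and countable case distinction. For $v\notin\{\triangledown,\triangle\}$ define
$$Iv[\![\langle\alpha\rangle\phi]\!]^T(\omega)=\sup\big\{\,Iv'[\![\phi]\!]^T(\omega)\ :\ w\in Y_T,\ v'=r_\alpha(v,\omega,w)\ne\triangle\,\big\},$$
where $\sup\emptyset=\ominus$. For a state $z$, the function $Iz[\![\phi]\!]^T$ evaluates $\phi$ at $(z(\omega),\omega)$. For countable $T$, this is the stop-time semantics of [14].

**Definition 1.** A formula $\phi$ is *measurable under $T$* if $Iz[\![\phi]\!]^T$ is $\mathcal F$-measurable for all $I$ and $z$. The set $T$ is *tame* if every formula is measurable under $T$.

The set $T$ is *essentially countable* if, for all $I$, $\phi$ and $z$, each countable subset of $T$ lies in a countable $T_0\subseteq T$ such that
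$$Iz[\![\phi]\!]^T=Iz[\![\phi]\!]^{T_0}\quad\text{almost surely.}$$

Countable sets are tame and $\mathcal F$ is complete, so essentially countable sets are tame.

### 3.3 Measurability Theorems

The following theorems hold under the Borel convention. They are proved in Sections 5 and 6.

**Theorem 1 (Dichotomy).** *Suppose $T$ is tame and not essentially countable. Then $|T|=\mathfrak c$, and for every projective $A\subseteq\mathbb R$ there are an interpretation and a formula that is true under $T$ exactly when $x\in A$.*

**Theorem 2 (All or Nothing).** *The following are equivalent.*

1. *Some tame set of stop times is not essentially countable.*
2. *The set $[0,\infty)$ is tame.*
3. *Every projective set is Lebesgue measurable.*

*In particular, (1) is equiconsistent with an inaccessible cardinal.*

**Theorem 3 (Exact Cardinality).** *Every set of fewer than $\mathrm{add}(\mathcal N)$ stop times is essentially countable, and hence tame. Some set of $\mathrm{add}(\mathcal N)$ stop times is not tame.*

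**Theorem 4 (A Single Formula).** *There is a formula $\Phi$, built from two clocks, loops, and assignments and comparisons of integer polynomials, with the following properties.*

1. *If $\Phi$ is measurable under $T$, then $T$ has strong measure zero or every $\Sigma^1_2$ set is Lebesgue measurable.*
2. *In Laver's model over $L$, $\Phi$ is measurable under $T$ if and only if $T$ is countable.*

By Theorem 3, Martin's Axiom with $\mathfrak c>\aleph_1$ gives an uncountable tame set. Together with Theorem 4, this shows that the existence of such a set is independent of ZFC.

## 4 Definable Sets

**Definition 2.** A *scheme* on a standard Borel space $X$ consists of quantifiers $Q_1,\dots,Q_n\in\{\exists,\forall\}$ and a Borel set $B\subseteq X\times Y^n$. Under $T$ it defines
$$\{x\in X:\ Q_1w_1\in Y_T\cdots Q_nw_n\in Y_T\ \ (x,\bar w)\in B\}.$$
Such sets are called *$T$-definable*. A map $f:Y_T^n\to\mathbb N^{\mathbb N}$ is *$T$-definable* if there is a $T$-definable set $R$ such that $f(\bar w)(k)=j\iff(\bar w,k,j)\in R$ for all $\bar w\in Y_T^n$.

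By the prenex rules, schemes are closed under Boolean operations, Borel preimages and quantification over $Y_T$, uniformly in $T$. Quantifiers over $\mathbb N$ and over $T$ are special cases. Every relation on $\mathbb N$ is Borel. So any condition built from $T$-definable relations and arbitrary relations on $\mathbb N$, using connectives and number quantifiers, is $T$-definable. We call this *arithmetical closure*.

The next lemma is proved in Appendix A.

**Lemma 1 (Formulas and Schemes).**

1. *For all $I$ and $\phi$, and each truth value $\ell$, there is a scheme that defines $\{(v,\omega):Iv[\![\phi]\!]^T(\omega)\ge\ell\}$ under every $T$.*
2. *For each scheme on $\mathbb R$ there are $I$ and $\phi$ such that, under every $T$ and at every $\omega$, the formula $\phi$ is true if the real number $x$ is in the defined set and false otherwise.*
3. *$T$ is tame if and only if all $T$-definable sets are universally measurable.*

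**Definition 3.** The set $T$ is *narrow* if, for every $n$, the range of every $T$-definable map $Y_T^n\to\mathbb N^{\mathbb N}$ is captured.

## 5 The Dichotomy

We show that a tame set that is not narrow simulates quantification over all reals, and that a narrow set is essentially countable.

### 5.1 Decoding Reals

Let $\xi(k,j)$, for $k\ge1$ and $j\in\mathbb N$, be independent bits that equal $1$ with probability $4^{-k}$. For $g\in\mathbb N^{\mathbb N}$ put
$$H_g=\{\xi:\ \xi(k,g(k))=1\text{ for infinitely many }k\}.$$
Each $H_g$ is null by the Borel–Cantelli lemma. The following is classical [1, 13]; see [2, Lemma 3.13]. Appendix A proves it with our constants.

**Lemma 2 (Capturing).** *If $\bigcup_{g\in F}H_g$ is null, then $F$ is captured.*

We now place a copy of $\xi$ along every branch of the binary tree. Let $u(\sigma,j)$, for nonempty binary strings $\sigma$ and $j\in\mathbb N$, be independent bits that equal $1$ with probability $4^{-|\sigma|}$. A function $g$ *marks* the nodes in
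$$M(u,g)=\{\sigma:\ u(\sigma,g(|\sigma|))=1\}.$$
Say that $g$ *points to* $y\in2^{\mathbb N}$ under $u$ if $M(u,g)$ is infinite and all but finitely many of its members are initial segments of $y$. Put
$$G_F=\{(u,y):\ \text{some }g\in F\text{ points to }y\text{ under }u\},$$
where $y$ has the coin-tossing distribution and is independent of $u$.

**Lemma 3 (Decoding).** *Suppose $F\subseteq\mathbb N^{\mathbb N}$ is not captured and $G_F$ is measurable. Then there is a map $D:\mathbb N^{\mathbb N}\to2^{\mathbb N}$ with $D[F]=2^{\mathbb N}$ such that each set $\{g:D(g)(i)=1\}$ is a finite Boolean combination of $G_\delta$ sets.*

*Proof.* We first show that $G_F$ is not null. Otherwise, by Fubini's theorem, there is a $y$ for which $N=\{u:(u,y)\in G_F\}$ is null. Split $u$ into two independent parts: the bits $\xi(k,j)=u(y{\restriction}k,j)$ on the branch $y$, and the remaining bits $\eta$.

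Fix $g\in F$ and $\xi\in H_g$. Then $g$ marks infinitely many initial segments of $y$, whatever $\eta$ is. The other marks of $g$ depend only on $\eta$, and their expected number is at most $\sum_{k\ge1}2^k4^{-k}=1$. So for almost every $\eta$ there are finitely many of them, and $g$ points to $y$.

Thus the section of $N$ at $\xi$ has full measure for every $\xi\in\bigcup_{g\in F}H_g$. Almost every section of $N$ is null, so this union is null. By Lemma 2, $F$ is captured, a contradiction.

Since $G_F$ is measurable, it has positive measure. By Fubini's theorem there is a $u$ whose section $\{y:(u,y)\in G_F\}$ is measurable and has positive measure. This section contains a homeomorphic copy $P$ of $2^{\mathbb N}$. Nonempty closed subsets of $2^{\mathbb N}$ are retracts, so there is a continuous $\rho:2^{\mathbb N}\to2^{\mathbb N}$ with $\rho[P]=2^{\mathbb N}$.

Define $d:\mathbb N^{\mathbb N}\to2^{\mathbb N}$ by
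$$d(g)(i)=1\iff\text{infinitely many }\sigma\in M(u,g)\text{ have }|\sigma|>i\text{ and }\sigma(i)=1 .$$
This is a $G_\delta$ condition on $g$. If $g$ points to $y$, then $d(g)=y$, so $P\subseteq d[F]$. Each output bit of $\rho$ depends on finitely many input bits. Hence $D=\rho\circ d$ is as required. ∎

### 5.2 Countable Approximation

Fix a Borel probability measure $\mu$ on $2^{\mathbb N}$. For $R\subseteq2^{\mathbb N}\times Y^n$, write $R_{\bar w}=\{x:(x,\bar w)\in R\}$. Call $R$ *regular* if for each $\varepsilon>0$ there is a compact $K$ with $\mu(K)>1-\varepsilon$ such that $R_{\bar w}\cap K$ is clopen in $K$ for every $\bar w\in Y_T^n$.

This is the conclusion of Lusin's theorem with one compact set for all sections. A compact metric space has only countably many clopen subsets, so on $K$ the uncountably many runs have only countably many behaviors. The following lemmas are proved in Appendix A.

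**Lemma 4 (Uniform Lusin Property).** *If $T$ is narrow, then every $T$-definable $R\subseteq2^{\mathbb N}\times Y^n$ is regular for every $\mu$.*

**Lemma 5.** *Every narrow set is essentially countable.*

### 5.3 Consequences

*Proof (Theorem 1).* By Lemma 5, $T$ is not narrow. Choose a $T$-definable $f:Y_T^n\to\mathbb N^{\mathbb N}$ whose range $F$ is not captured. The condition $\sigma\in M(u,f(\bar w))$ reads
$$\exists j\ \big(f(\bar w)(|\sigma|)=j\ \wedge\ u(\sigma,j)=1\big).$$
By arithmetical closure and quantification over $\bar w$, the set $G_F$ is $T$-definable. It is measurable by Lemma 1(3).

Take $D$ from Lemma 3. Then $e=D\circ f$ maps $Y_T^n$ onto $2^{\mathbb N}$, so $|T|=\mathfrak c$. The $G_\delta$ sets and Boolean combinations that describe $D$ can be coded by relations on $\mathbb N$, so $e$ is $T$-definable.

Every projective subset of $2^{\mathbb N}$ has the form
$$\{x:\ Q_1y_1\in2^{\mathbb N}\cdots Q_my_m\in2^{\mathbb N}\ \ (x,\bar y)\in B\}$$
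with $B$ a $G_\delta$ or $F_\sigma$ set. Replace each $y_i$ by $e(\bar w_i)$ and quantify over $\bar w_i\in Y_T^n$. Since $e$ is onto, the set is unchanged. Membership in $B$ is expressed from the bits of its arguments by number quantifiers and a relation on $\mathbb N$. So the set is $T$-definable. A Borel isomorphism transfers this to $\mathbb R$, and Lemma 1(2) supplies the formula. ∎

*Proof (Theorem 2).* Assume (1). The preceding proof shows that all projective sets are $T$-definable for a tame $T$. Lemma 1(3) gives (3).

Assume (3). Projective sets are closed under Borel preimages, so by (PF) they are universally measurable. Every $[0,\infty)$-definable set is projective, and Lemma 1(3) gives (2).

Finally, if $x$ is uniform on $[0,1]$, then $\langle\mathrm{clock}(c)\rangle\,c=x$ has probability $1$ under $[0,\infty)$ and probability $0$ under each countable set. So $[0,\infty)$ is not essentially countable, and (2) implies (1). The equiconsistency follows from [15, 16]. ∎

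*Proof (Theorem 3).* Let $|T|<\mathrm{add}(\mathcal N)$. The range $F$ of any map $Y_T^n\to\mathbb N^{\mathbb N}$ has size less than $\mathrm{add}(\mathcal N)$, so $\bigcup_{g\in F}H_g$ is null. By Lemma 2, $T$ is narrow, and Lemma 5 applies.

For the second claim, suppose first that $\mathrm{add}(\mathcal N)=\mathfrak c$. A nonmeasurable $T\subseteq[0,1]$ is $T$-definable, so it is not tame. By the first claim it has size $\mathfrak c$.

Now suppose that $\mathrm{add}(\mathcal N)<\mathfrak c$. Take a Borel set $B\subseteq[0,1]\times[0,\infty)$ whose sections $B_t$ include all $G_\delta$ subsets of $[0,1]$. Choose $T$ of size $\mathrm{add}(\mathcal N)$ such that each $B_t$ with $t\in T$ is null but their union is not. The scheme $\exists t\in T\,(x\in B_t)$ defines a non-null set under $T$ and a null set under every countable subset. By Lemma 1(2), $T$ is not essentially countable. Since $|T|<\mathfrak c$, Theorem 1 shows that it is not tame. ∎

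**Larger Sample Spaces.** If $T$ is not tame, then (PF) and Lemma 1 give a formula $\phi$, independent of $\omega$, whose truth set in $[0,1]$ is not Lebesgue measurable. The randomization axiom of [14, Section 7] integrates the function $s\mapsto P(\langle x:=s\rangle\phi)$, which is the indicator of this set. That integral remains undefined however $\Omega$ and $\mathcal F$ are enlarged.

## 6 A Single Formula

The formulas of Lemma 1(2) use interpreted function symbols. We now construct one that uses none. For a variable $n$, abbreviate
$$\exists n\,\psi\;:\equiv\;\langle n:=0;(n:=n+1)^*\rangle\psi,\qquad\forall n\,\psi\;:\equiv\;\lnot\exists n\,\lnot\psi .$$
Fix an injective polynomial $p:\mathbb N^{11}\to\mathbb N$, obtained by iterating $(m,n)\mapsto(m+n)^2+m$. Define
$$\begin{aligned}
\mathrm{Bit}(a,i)\;:\equiv\;&\big\langle j:=0;\ b:=a;\ (j:=j+1;\ b:=4b)^*;\ (b:=b-2)^*\big\rangle\,(j=i\wedge1\le b<2),\\
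\mathrm{Ball}(\bar q)\;:\equiv\;&(q_7x-q_1+q_2)^2+(q_7c_1-q_3+q_4)^2+(q_7c_2-q_5+q_6)^2<1,\\
\Psi\;:\equiv\;&\exists n_1\forall n_2\exists n_3\forall n_4\,\exists q_1\cdots\exists q_7\ \big(\mathrm{Ball}(\bar q)\wedge\mathrm{Bit}(a,p(\bar n,\bar q))\big),\\
\Phi\;:\equiv\;&\langle\mathrm{clock}(c_1)\rangle\,[\mathrm{clock}(c_2)]\,\Psi .
\end{aligned}$$
The formula $\Psi$ implements the standard construction of a universal set, as Appendix A verifies.

**Lemma 6.** *For each $\Sigma^0_5$ set $B\subseteq\mathbb R^3$ there is a real value of $a$ for which $\Psi$ is true when $(x,c_1,c_2)\in B$ and false at all other points of $\mathbb R^3$.*

*Proof (Theorem 4).* (1) Suppose $\Phi$ is measurable under $T$. Consider states in which $a$ is constant and $x$ has an arbitrary distribution. By Lemma 6 and (PF), each set
$$\{x:\ \exists t\in T\ \forall s\in T\ (x,t,s)\in B\},\qquad B\in\Sigma^0_5,\tag{$*$}$$
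is universally measurable.

Suppose $(\varepsilon_n)$ witnesses that $T$ does not have strong measure zero. Put
$$\delta_k=\min\{\varepsilon_n:n\le1+8+\dots+8^k\},\qquad f(t)(k)=\lfloor|t|/\delta_k\rfloor,\qquad F=f[T].$$
If a slalom $S$ captured $F$, the intervals $[j\delta_k,(j+1)\delta_k)$ with $j\in S(k)$ would cover $T$. When they are listed in order of $k$, the $n$-th has length at most $\varepsilon_n$. So $F$ is not captured.

Define $\pi(x)=(u,y)$ from disjoint blocks of binary digits of the fractional part of $x$. Each $u(\sigma,j)$ is a product of $2|\sigma|$ digits, and each $y(i)$ is one digit. Then $\pi$ is measure-preserving on $[0,1]$. Both $\pi$ and $f$ pull open sets back to $F_\sigma$ sets, so they raise finite Borel ranks by at most one.

The relation "$g$ points to $y$ under $u$" is the intersection of a $G_\delta$ set and an $F_\sigma$ set. Its preimage under $(x,t)\mapsto(\pi(x),f(t))$ is therefore $\Sigma^0_4$. Thus $\pi^{-1}(G_F)$ has the form $(*)$, with a vacuous second quantifier. By (PF), $G_F$ is measurable.

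Lemma 3 now gives a map $e=D\circ f$ with $e[T]=2^{\mathbb N}$. Preimages of open sets are $\Sigma^0_3$ under $D$, and hence $\Sigma^0_4$ under $e$. Every $\Sigma^1_2$ set $A\subseteq\mathbb R$ can be written as
$$A=\{x:\ \exists y\in2^{\mathbb N}\ \forall y'\in2^{\mathbb N}\ (x,y,y')\in C\}$$
with $C$ an $F_\sigma$ set. The set $B=\{(x,t,s):(x,e(t),e(s))\in C\}$ is $\Sigma^0_5$. So $A$ has the form $(*)$ and is measurable.

(2) In Laver's model over $L$, the set $T'=L\cap[0,\infty)$ is $\Sigma^1_2$ and has size $\aleph_1$. It does not have strong measure zero, so as above it has a Borel image $F'$ that is not captured. Since $|F'|<\mathfrak c$, Lemma 3 shows that the $\Sigma^1_2$ set $G_{F'}$ is not measurable. Hence the $\Sigma^1_2$ set $\pi^{-1}(G_{F'})$ is not Lebesgue measurable.

By (1), if $\Phi$ is measurable under $T$, then $T$ has strong measure zero and is therefore countable. The converse holds because countable sets are tame. ∎

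**Two Clocks Are Needed.** A formula with only one occurrence of a differential equation is measurable under $[0,\infty)$. The modality containing that occurrence is applied to a formula with Borel semantics, so the sets where its value is at least $\ell$ are analytic. The enclosing constructs use only Borel preimages and countable Boolean operations, which preserve universal measurability.

## 7 Projective Sets of Stop Times

When the conditions of Theorem 2 hold, every uncountable projective set improves on the countable ones. The proof, in Appendix A, combines Lemma 3 with Raisonnier's filter [12].

**Theorem 5.** *Suppose all projective sets are Lebesgue measurable. Then every uncountable projective set of reals is mapped onto $2^{\mathbb N}$ by a Borel function, and so has cardinality $\mathfrak c$. Every uncountable projective set of stop times is then tame and not essentially countable.*

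## 8 Conclusion

Under the Borel convention, the measurability theorem of [14] extends to all sets of fewer than $\mathrm{add}(\mathcal N)$ stop times, and this cardinal bound is sharp. Those sets produce no new probabilities. A set that does produce new probabilities can preserve measurability only if unrestricted continuous time already does. In Laver's model over $L$, no uncountable set preserves measurability at all.

### 8.1 Future Work

Our results concern one set of stop times shared by all states and paths. They do not cover state- or path-dependent rules such as hitting times, and we do not know whether a similar dichotomy holds for arbitrary families of such rules.

Theorem 1 uses interpreted function symbols to store finite sequences of times and to express Borel relations. Theorem 4 avoids them, but reaches only the second projective level. It would be interesting to know whether measurability of the symbol-free formulas already implies tameness.

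## Appendix A Proofs

*Proof (Lemma 1).* (1) We use induction on $\phi$. The case $\ell=\ominus$ is trivial, and $v\in\{\triangledown,\triangle\}$ is a Borel case distinction. Atomic formulas give Borel sets. Negation, conjunction and $\mathrm{sure}$ give Boolean combinations of sets already obtained. For $\ell>\ominus$, the value of $\langle\alpha\rangle\psi$ is at least $\ell$ exactly when there is a $w\in Y_T$ such that $v'=r_\alpha(v,\omega,w)\ne\triangle$ and the value of $\psi$ at $(v',\omega)$ is at least $\ell$. Since $r_\alpha$ is Borel, this is a scheme.

(2) Let the scheme be $Q_1,\dots,Q_n,B$, and fix a Borel bijection $\kappa:Y\to\mathbb R$. Interpret function symbols $f,g,h$ by Borel maps such that
$$f(k)=\kappa(k,\emptyset),\qquad g(\kappa(k,\bar t),t)=\kappa(k,\bar t^{\frown}t),\qquad h(x,\kappa(w_1),\dots,\kappa(w_n))=\mathbf 1_B(x,\bar w)$$
for $k\in\mathbb N$ and $t\ge0$. The program
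$$\mathrm{pick}(y)\;:\equiv\; y:=0;\ (y:=y+1)^*;\ y:=f(y);\ \big(\mathrm{clock}(c);\ y:=g(y,c)\big)^*$$
never crashes, and its possible final values of $y$ are exactly the elements of $\kappa[Y_T]$. Take
$$\phi\;:\equiv\; M_1\cdots M_n\ \ h(x,y_1,\dots,y_n)\ge1,$$
where $M_i$ is $\langle\mathrm{pick}(y_i)\rangle$ if $Q_i=\exists$, and $[\mathrm{pick}(y_i)]$ otherwise.

(3) Suppose all $T$-definable sets are universally measurable. Then the sets in (1) are measurable for the law of $(z(\omega),\omega)$. Their preimages belong to the complete $\sigma$-algebra $\mathcal F$, so $T$ is tame.

Conversely, let $T$ be tame, $A$ a $T$-definable set and $\mu$ a Borel probability measure. After a Borel embedding we may assume $A\subseteq\mathbb R$. Choose a Borel map $\pi:\Omega\to\mathbb R$ with law $\mu$, and a state with $x=\pi(\omega)$. By (2), $\pi^{-1}(A)\in\mathcal F$. By (PF), $A$ is $\mu$-measurable. ∎

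*Proof (Lemma 2).* Let $\nu$ be the law of $\xi$. Choose a compact set $K$ of positive measure that is disjoint from every $H_g$ with $g\in F$. By passing to the support of $\nu$ restricted to $K$, we may assume that all nonempty relatively open subsets of $K$ have positive measure. Let $K_1,K_2,\dots$ be a base of such subsets. For $k\ge1$ put
$$S_m(k)=\{j:\ \xi(k,j)=0\text{ for all }\xi\in K_m\}.$$
By independence,
$$0<\nu(K_m)\le\prod_{k\ge1}(1-4^{-k})^{|S_m(k)|}\le\exp\Big(-\sum_{k\ge1}4^{-k}|S_m(k)|\Big).$$
So for each $m$ we have $|S_m(k)|\le4^k$ for all large $k$. Let $S(k)$ be the union of those $S_m(k)$ with $m\le k$ that have size at most $4^k$. Then $|S(k)|\le k4^k\le8^k$.

Let $g\in F$. The closed sets $\{\xi:\xi(k,g(k))=0\text{ for all }k\ge l\}$, for $l\ge1$, cover $K$. By the Baire category theorem, one of them contains some $K_m$. Then $g(k)\in S_m(k)\subseteq S(k)$ for all large $k$. ∎

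*Proof (Lemma 4).* Enumerate the clopen subsets of $2^{\mathbb N}$ as $C_0,C_1,\dots$. Regularity is preserved by complements. The main step concerns the existential quantifier.

**Projection.** *If $R\subseteq2^{\mathbb N}\times Y^{n+1}$ is $T$-definable and regular, then*
$$R'=\{(x,\bar w):\ \exists w'\in Y_T\ (x,\bar w,w')\in R\}$$
*is regular.*

Let $0<\varepsilon<1$. Take a compact set $K$ for $R$ with $\mu(K)>1-\varepsilon$, and a dense sequence $(x_i)$ in $K$. Every clopen subset of $K$ has the form $C_j\cap K$. Two clopen subsets of $K$ are equal if they contain the same points $x_i$. For $\bar w\in Y_T^n$ define
$$J(\bar w)=\big\{j:\ \exists w'\in Y_T\ \forall i\ \big(x_i\in C_j\iff(x_i,\bar w,w')\in R\big)\big\}.$$
The relation $j\in J(\bar w)$ is $T$-definable. Suppressing $\bar w$, put
$$O=\bigcup_{j\in J}C_j,\qquad O_l=\bigcup_{j\in J,\ j\le l}C_j .$$
By the choice of $K$, we have $R'_{\bar w}\cap K=O\cap K$.

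Let $l_k$ be the least $l\ge k$ such that $\mu(O_{l'}\setminus O_l)\le16^{-k}$ for all $l'>l$. It exists by continuity of measure. The sequence $(l_k)$ is nondecreasing and unbounded. The set $E_k=O_{l_{k+1}}\setminus O_{l_k}$ is clopen and has measure at most $16^{-k}$. For every $k_0$,
$$O=O_{l_{k_0}}\cup\bigcup_{k\ge k_0}E_k .$$

Let $f(\bar w)(k)$ be the least $j$ with $C_j=E_k$. Boolean identities between the sets $C_j$, and rational bounds on their measures, are relations on $\mathbb N$. So $f$ is $T$-definable by arithmetical closure. Since $T$ is narrow, a slalom $S$ captures its range. Put
$$N_k=\bigcup\{C_j:\ j\in S(k),\ \mu(C_j)\le16^{-k}\}.$$
This set is clopen, does not depend on $\bar w$, and has measure at most $8^k16^{-k}=2^{-k}$. For large $m$, the compact set $K'=K\setminus\bigcup_{k\ge m}N_k$ still has measure greater than $1-\varepsilon$.

For each $\bar w\in Y_T^n$ there is a $k_0\ge m$ such that $E_k\subseteq N_k$ for all $k\ge k_0$. Hence $R'_{\bar w}\cap K'=O_{l_{k_0}}\cap K'$, which is clopen in $K'$. This proves the projection step.

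**Borel Sets.** The product of a clopen subset of $2^{\mathbb N}$ and a Borel subset of $Y^n$ is regular. Such products generate the Borel $\sigma$-algebra, so it suffices to treat countable unions.

Let $R_0,R_1,\dots$ be regular Borel sets, and put
$$\widetilde R=\{(x,\bar w,(i,\bar t)):\ (x,\bar w)\in R_i\}\subseteq2^{\mathbb N}\times Y^{n+1}.$$
This set is Borel. It is regular, because we can intersect compact sets chosen for the $R_i$ with errors $\varepsilon2^{-i-2}$. By the projection step, $\bigcup_iR_i$ is regular.

Thus all Borel sets are regular. Induction on the quantifier prefix, using complements and the projection step, covers all $T$-definable sets. ∎

*Proof (Lemma 5).* Let $T$ be narrow. Fix $I$, $\phi$, $z$ and a countable $T_1\subseteq T$, which we may assume nonempty. Embed $\mathrm{Val}\times\Omega$ as a Borel subset of $2^{\mathbb N}$, and let $\mu$ be the law of $(z(\omega),\omega)$. By Lemma 1(1), the semantics of $\phi$ is described by two schemes, one for $\ell=\oslash$ and one for $\ell=\oplus$.

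Consider one of them, say $Q_1,\dots,Q_n,B$. For any set $T'$ of stop times and $0\le i\le n$, let $R^{i,T'}\subseteq2^{\mathbb N}\times Y^i$ be the result of applying the last $n-i$ quantifiers over $Y_{T'}$ to $B$. By Lemma 4, for each $m\ge1$ there is a compact set $K_m$ of measure greater than $1-1/m$ on which all sections $R^{i,T}_{\bar w}$, for $i\le n$ and $\bar w\in Y_T^i$, are relatively clopen.

Fix $m$, $i<n$ and $\bar w\in Y_T^i$. As $w'$ ranges over $Y_T$, the sets $R^{i+1,T}_{\bar w,w'}\cap K_m$ take only countably many values. Choose a countable set $Z(m,i,\bar w)\subseteq Y_T$ that realizes all of them.

Starting from $T_1$, let $T_{k+1}$ consist of $T_k$ and all times occurring in the sets $Z(m,i,\bar w)$ with $\bar w\in Y_{T_k}^i$, for both schemes. Then $T_0=\bigcup_{k\ge1}T_k$ is countable, and $Z(m,i,\bar w)\subseteq Y_{T_0}$ whenever $\bar w\in Y_{T_0}^i$. We claim that
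$$R^{i,T}_{\bar w}\cap K_m=R^{i,T_0}_{\bar w}\cap K_m\qquad\text{for all }\bar w\in Y_{T_0}^i .$$

For $i=n$, both sides come from $B$. Suppose the claim holds for $i+1$. By construction, the family of sets $R^{i+1,T}_{\bar w,w'}\cap K_m$ is the same whether $w'$ ranges over $Y_T$ or over $Y_{T_0}$. By the induction hypothesis, it is also the family of sets $R^{i+1,T_0}_{\bar w,w'}\cap K_m$ with $w'\in Y_{T_0}$. Taking its union or intersection proves the claim for $i$.

The case $i=0$ shows that each scheme defines the same set under $T$ and under $T_0$ within $\bigcup_mK_m$, which has measure one. ∎

*Proof (Lemma 6).* Write
$$B=\bigcup_{n_1}\bigcap_{n_2}\bigcup_{n_3}\bigcap_{n_4}O_{\bar n}$$
with each $O_{\bar n}$ open. For $q_7\ge1$, the sets defined by $\mathrm{Ball}(\bar q)$ are the open balls of radius $1/q_7$ centered on $q_7^{-1}\mathbb Z^3$. They cover $\mathbb R^3$ for each $q_7$, so together they form a base. Put
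$$E=\{p(\bar n,\bar q):\ \mathrm{Ball}(\bar q)\text{ defines a subset of }O_{\bar n}\},\qquad a=\sum_{i\in E}4^{-i}.$$
The terms with index greater than $i$ contribute at most $1/3$ to $4^ia$. Those with smaller index contribute a multiple of $4$. So $i\in E$ exactly when $\lfloor4^ia\rfloor$ is odd, which is what $\mathrm{Bit}(a,i)$ says.

Since $p$ is injective, the subformula of $\Psi$ beginning with $\exists q_1$ defines $O_{\bar n}$. Hence $\Psi$ defines $B$. No program crashes and no term is undefined, so the value $\oslash$ does not occur. ∎

*Proof (Theorem 5).* By a Borel isomorphism, we may take the uncountable projective set $X$ to lie in $2^{\mathbb N}$. For a strictly increasing sequence $(n_k)$, let $f(x)(k)$ be the string $x{\restriction}n_k$, coded as a number. We claim that $f[X]$ is not captured for some such sequence. This step is Raisonnier's argument [12]; see [7] for its form for general $X$.

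Let $\mathcal R$ consist of the sets $a\subseteq\mathbb N$ with the following property: $X$ is covered by countably many closed sets, in each of which any two distinct points first differ at a position in $a$. This is a projective filter containing the cofinite sets. It is proper because $X$ is uncountable.

Suppose $S$ captures $f[X]$. Then $X$ is covered by the closed sets
$$\{x:\ x{\restriction}n_m=s\text{ and }x{\restriction}n_k\in S(k)\text{ for all }k\ge m\},\qquad m\in\mathbb N,\ |s|=n_m .$$
If two points of one such set first differ at a position in $[n_{k-1},n_k)$, then $k>m$. That position is therefore the first difference of two strings in $S(k)$, and there are fewer than $8^k$ such positions. So some $a\in\mathcal R$ satisfies $|a\cap[0,n_k)|\le8+\dots+8^k$ for all $k\ge1$.

If this held for every sequence $(n_k)$, then $\mathcal R$ would be rapid, meaning that the enumerations of its members form a dominating family [7, Lemma 2.6]. By Talagrand's theorem [17], a proper rapid filter containing the cofinite sets is not measurable. This contradicts the hypothesis and proves the claim.

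For the resulting family $F=f[X]$, the set $G_F$ is projective, hence measurable. Lemma 3 gives a Borel map $D\circ f$ of $X$ onto $2^{\mathbb N}$.

Finally, let $T$ be an uncountable projective set of stop times. All $T$-definable sets are projective, so $T$ is tame. By the first part, some Borel function $h$ maps $T$ onto $[0,1]$. With $x$ uniform on $[0,1]$, the formula $\langle\mathrm{clock}(c)\rangle\,h(c)=x$ has probability $1$ under $T$ and $0$ under each countable subset. So $T$ is not essentially countable. ∎
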